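# Participation Maximization over Multiple Time Slots in Online Discussion Forums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forum can promote a thread by placing it in users' sidebars, and the users who then post may draw in others. Sun et al. showed that participation is submodular when sidebars are used in a single time slot, and left the timing of promotions to future work. We study $m$ threads, sidebars of size $B$, and $r$ sidebar slots. Submodularity then fails, and we show that approximability is governed by $(B/m)^{1-1/r}$.

For sidebars planned in advance, we give a randomized polynomial-time algorithm with ratio $\frac1{17}(B/m)^{1-1/r}$ for every $r$, up to an arbitrarily small additive error. For fixed $r\ge2$ and large $m/B$, improving this by more than a logarithmic factor is NP-hard. For adaptive policies that observe visits and posts, we attain the same exponent when $r$ is fixed and the slots are consecutive. That exponent is optimal under the Small-Set Expansion Hypothesis. Finally, with sufficiently many slots it is NP-hard to beat, by any fixed margin, the ratio $B/m$ of showing everyone the same threads.

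## Keywords

social influence, participation maximization, sidebar, timing, hardness of approximation.

## 1. INTRODUCTION

A discussion grows over time. A user who has no interest in a thread today may reply tomorrow, once someone she follows has posted. A forum that wants more participants must therefore decide when to bring each thread to each user's attention.

Sun et al. [21] gave a model for this question. Every user has a sidebar with room for $B$ of the $m$ threads, and is more likely to visit the threads it displays. They allocate sidebars in one time slot and prove that a thread's expected participation is then submodular. This makes the constant-factor algorithms for submodular welfare [22] available. Their experiments show that the choice of slot matters, and they close by asking for the best timing and for algorithms that account for longer cascades.

The restriction to one slot is essential. Suppose that $u$ is interested in a thread, $v$ replies only to $u$, and a large audience follows $v$. If neither $u$ nor $v$ would visit unprompted, we must show the thread first to $u$ and then to $v$. Either display alone is almost worthless. Thus two slots can be better than one by an unbounded factor, and displays in different slots are complements.

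One strategy keeps a guarantee regardless. A *front page* shows the same $B$ random threads to all users in all sidebar slots, and obtains a $B/m$ fraction of the optimum. It ignores the influence network. We ask how much an efficient algorithm can gain by using the network, and find that the answer depends on the number $r$ of sidebar slots through the exponent $1-1/r$.

Our contributions are threefold.

*(i)* For sidebars planned in advance, we obtain the ratio $\frac1{17}(B/m)^{1-1/r}$ on every network, for any $r$ slots and cascades of any length (Theorem 4). For fixed $r\ge2$ and large $m/B$, it is NP-hard to improve this by more than a factor $O_r(\log^{1-1/r}(m/B))$ (Theorem 1).

*(ii)* For a fixed number of consecutive slots, we give a policy that observes visits and posts and achieves $\Omega_r((B/m)^{1-1/r})$ times the best such policy (Theorem 5). The exponent is optimal under the Small-Set Expansion Hypothesis (Theorem 2).

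*(iii)* For every $m>B$ and $\varepsilon>0$, the ratio $B/m+\varepsilon$ is NP-hard for a large enough constant $r$ (Theorem 3).

Both algorithms are randomized and incur an arbitrarily small additive sampling error. All three hardness results hold for identical threads with no earlier replies. With one slot, that is the easy case in which uniformly random allocation achieves $1-1/e$ [21, 22].

## 2. RELATED WORK

**Allocating limited attention.** Aslay et al. [1] and Lakhotia and Kempe [14] allocate seed users among campaigns subject to per-user limits. As in [21], the spread of each campaign is submodular. Lu et al. [16] schedule recommendations over time in a model without social cascades. Seeman and Singer [18] study two-stage seeding of one campaign under a global budget.

**Boosting a cascade.** Sheldon et al. [20] buy nodes through which a cascade may pass, using an integer program on sampled scenarios. Lin, Chen and Lui [15] make selected users easier to influence. Both objectives are non-submodular. The guarantees for boosting in [15, 13] depend on how close the instance is to a submodular one. To our knowledge, no worst-case ratio of larger order than $B/m$ was known for our problem with $r\ge2$.

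**Welfare with complements.** Up to an additive constant, our utility functions belong to the class MPH-$r$ of Feige et al. [8], who give an $(r+1)$-approximation using demand queries. An influence network does not come with a demand oracle, and Theorem 1 shows that without one the loss is polynomial in $m$ already for $r=2$ and $B=1$.

**Techniques we build on.** Live edges come from [10], optimization over sampled time-expanded graphs from [20], and nested sampling from stochastic programming [19]. Our rounding is related to the rounding of flow relaxations for Min-Rep [4] and spanners [5]. Theorem 1 uses the noise test of Khot et al. [11] and a butterfly with unique paths, a device used for spanner hardness in [2].

## 3. USER POSTING MODEL BASED ON SOCIAL INFLUENCE

We use the model of [21]. There are $n$ users and a virtual user $\tau$, who writes the opening post of each of the $m$ threads. Each directed edge $(u,v)$ has an influence probability $w_{u,v}$. Time consists of slots $1,\dots,K$, and the input lists visit probabilities $\delta_1,\dots,\delta_K$.

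In slot $t$, each user $v$ who has not posted in a thread visits it independently with probability $\delta_t$. She reads all posts written before slot $t$ that she has not yet read. A post by $u$ prompts her independently with probability $w_{u,v}$. If any post prompts her, she posts in slot $t$.

**Initial state.** We number slots from the moment the platform starts making decisions. Thread $j$ may already have a set $P_j\ni\tau$ of posters, and the input specifies who has read their posts. If $v$ has already read the post of $u$, edge $(u,v)$ has probability zero in that thread. A thread is *fresh* if $P_j=\{\tau\}$ and nobody has read it.

**Participation.** We count the pairs $(j,u)$ such that $u$ posts in thread $j$ during slots $1,\dots,K$. Counting earlier posters too would only improve our approximation ratios.

## 4. PARTICIPATION MAXIMIZATION WITH SEVERAL SIDEBAR SLOTS

### 4.1 Problem formulation

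The input also contains a sidebar size $B\le m$, a set $\Sigma\subseteq[K]$ of $r$ sidebar slots, and a boosted probability $\delta^*\ge\max_{t\in\Sigma}\delta_t$. Throughout, put
$$\kappa=m/B .$$
A *cell* is a pair $(v,t)$ of a user and a slot $t\in\Sigma$. Each cell shows at most $B$ threads. If $(v,t)$ shows thread $j$, then $v$ visits $j$ in slot $t$ with probability $\delta^*$ instead of $\delta_t$.

A *plan* fills all cells before slot 1. A *policy* fills the cells of slot $t$ after observing the visits and posts of earlier slots. We write $\mathrm{OPT}_{\rm plan}$ and $\mathrm{OPT}_{\rm pol}$ for the largest expected participation in the two classes. The setting of [21] corresponds to $\Sigma=\{1\}$.

### 4.2 Flow representation of participation

A *scenario* $\omega$ fixes the following independently for every thread. Each edge is *live* with its influence probability. Each pair $(v,t)$ has a *visit number*, uniform in $[0,1]$, and $v$ visits in slot $t$ if this number is at most her visit probability. The pair is *free* if its number is at most $\delta_t$. It is *conditional* if $t\in\Sigma$ and its number lies in $(\delta_t,\delta^*]$.

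For thread $j$, form an acyclic graph whose nodes are a root and the free and conditional pairs $(v,t)$ with $v\notin P_j$. Add an arc from $(u,t')$ to $(v,t)$ if $t'<t$ and $(u,v)$ is live. Add an arc from the root to $(v,t)$ if a live edge leads from $P_j$ to $v$.

A *fractional plan* is a vector of numbers $x_{j,c}\in[0,1]$ with $\sum_jx_{j,c}\le B$ for every cell $c$. Give each conditional node $c$ capacity $x_{j,c}$. Let $F_{j,u}(x,\omega)$ be the largest value, capped at 1, of a flow from the root to the nodes of user $u$. Put $F=\sum_{j,u}F_{j,u}$.

**Lemma 1.** *For an integral plan $x$, the participation in scenario $\omega$ is $F(x,\omega)$. The function $F(\cdot,\omega)$ takes values in $[0,mn]$ and is $n$-Lipschitz in the $\ell_1$ norm. Every path contains at most $r$ conditional nodes.*

*Proof.* A user has posted by slot $t$ exactly when, in some slot up to $t$, she visits after a live in-neighbor has posted. By induction on $t$, this is reachability through free nodes and displayed conditional nodes. Changing one capacity by $\Delta$ changes each of at most $n$ maximum flows by at most $|\Delta|$. Slots strictly increase along a path. □

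## 5. THREAD ALLOCATION ALGORITHMS

We first show what efficient algorithms cannot achieve. In the next three theorems, $m$, $B$ and $r$ are constants, all threads are fresh, and $V\ge1$ is part of the input. Participation can be estimated by simulation. Hence each gap also excludes randomized polynomial-time algorithms with a larger ratio, unless NP $\subseteq$ BPP.

**Theorem 1.** *For every $r\ge2$ there is a constant $C_r$ such that, whenever $\kappa$ is sufficiently large in terms of $r$, it is NP-hard to distinguish*
$$\mathrm{OPT}_{\rm plan}\ge V\qquad\text{from}\qquad \mathrm{OPT}_{\rm plan}\le C_r\Big(\frac{\ln\kappa}{\kappa}\Big)^{1-1/r}V .$$
*This holds with $\Sigma=\{2,\dots,r+1\}$, $K=r+3$, $\delta_t=1/\kappa$ and $\delta^*=1$.*

*Proof.* (Outline). A thread must cross $r$ layers of users to reach a hub. In the good case, a hidden coloring lets it cross with about a $1/\kappa$ share of each layer. In the bad case it needs a share of roughly $\kappa^{-1/r}$, so only about $B\kappa^{1/r}$ threads cross. Rarely active sources and a butterfly arrangement prevent threads from gaining by taking separate regions of the network. The complete proof is in Appendix A. □

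A policy could observe which source is active in that construction. For policies we use the Small-Set Expansion Hypothesis (SSEH); see [17]. It asserts that for every $\eta>0$ there is a volume $s>0$ for which the following two cases are NP-hard to distinguish: some vertex set of volume $s$ has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

**Theorem 2.** *Assume SSEH. For every $r\ge2$ and $\varepsilon>0$, whenever $\kappa$ is sufficiently large in terms of $r$ and $\varepsilon$, it is NP-hard to distinguish $\mathrm{OPT}_{\rm plan}\ge V$ from $\mathrm{OPT}_{\rm pol}\le\kappa^{-(1-1/r)+\varepsilon}V$. This holds with $\Sigma=\{1,\dots,r\}$.*

*Proof.* (Outline). We join consecutive layers by a power of a small-set expander. In the bad case, each layer multiplies a thread's active mass by at most roughly its share of that layer. Hölder's inequality bounds the sum over threads of the $t$-th roots of the masses in layer $t$, however the shares are chosen. The complete proof is in Appendix B. □

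**Theorem 3.** *For all $m>B$ and $\varepsilon>0$ there is an $r$ such that it is NP-hard to distinguish $\mathrm{OPT}_{\rm plan}\ge V$ from $\mathrm{OPT}_{\rm pol}\le(B/m+\varepsilon)V$. This holds with $\Sigma=\{1,\dots,r\}$ and $\delta_t\in\{0,1\}$.*

*Proof.* (Outline). We place many copies of a hypergraph coloring instance in series. In the bad case, whenever more than $B$ threads enter a copy, one of them has a greatly increased chance of stalling. The complete proof is in Appendix C. □

We now turn to algorithms that match these bounds.

**Front page.** Choose $B$ threads uniformly at random and show them in every cell. In any scenario, a thread does best when every cell shows it, and this happens with probability $B/m$. The front page therefore achieves $(B/m)\,\mathrm{OPT}_{\rm pol}$, matching Theorem 3.

**Sampled Proportional Allocation (SPA).** Rounding a fractional plan independently in each cell can destroy almost all of its paths. SPA instead promotes a random subset of the threads, which then divide the available space. We regard each cell as $B$ numbered panels.

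**Algorithm 1** SPA, given a fractional plan $x$

1. With probability $1/17$, use a front page and stop.
2. Put $\varphi=\big((1+\kappa)^{1/r}-1\big)/(4\kappa)$, which is at most $1/4$.
3. Each thread independently joins a uniformly random one of the groups $1,\dots,B$ with probability $\varphi$, and otherwise joins no group.
4. Independently for each cell $c$ and nonempty group $b$, fill panel $b$ of $c$ with a thread $j$ of that group, chosen with probability proportional to $x_{j,c}+1/\kappa$.

Write $\alpha=\frac1{17}\kappa^{-(1-1/r)}$.

**Lemma 2.** *Fix a thread $j$ and a family of sets $C$, each of at most $r$ cells. Suppose that weights $y_C\ge0$ have total $y\le1$ and satisfy $\sum_{C\ni c}y_C\le x_{j,c}$ for every cell $c$. Then, with probability at least $\alpha y$, SPA shows $j$ in all cells of some set of the family.*

**Theorem 4.** *For every instance and $\varepsilon>0$, a randomized algorithm finds a plan with expected participation at least $\alpha\,\mathrm{OPT}_{\rm plan}-\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$, even when $r$ is part of the input.*

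*Proof.* (Outline). We maximize the average of $F$ over sampled scenarios by linear programming, and apply SPA. Lemma 2, which follows from a second moment estimate, applies to the path decomposition of every flow. Both proofs are in Appendix D. □

**Adaptive allocation.** What a policy observes depends on what it displays, so a fractional policy has no well-defined history to react to. We resolve this by optimizing for a simulated forum whose randomness does not depend on the displays.

**Theorem 5.** *Fix $r$, and suppose the sidebar slots are consecutive. For every $\varepsilon>0$ there is a randomized policy, running in time polynomial in the input size and $1/\varepsilon$, with expected participation at least $(r+1)^{-(r+1)}\alpha\,\mathrm{OPT}_{\rm pol}-\varepsilon$.*

*Proof.* (Outline). The simulated forum tosses $r+1$ independent coins for each edge, and its fractional optimum bounds every real policy. We identify one of these coins with the real one in such a way that the simulation stays independent of the rounding. SPA then runs one slot at a time. The complete proof is in Appendix E. □

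## 6. DISCUSSION AND CONCLUSION

### 6.1 Discussion

**Other influence probabilities.** The algorithms never use the fact that threads share influence probabilities. They apply unchanged to topic-dependent influence, as in social advertising [1].

**Other allocation problems.** Lemma 2 does not refer to a graph. Suppose each of $m$ bidders has an explicit nonnegative combination of monotone DNF formulas of width $r$ as a valuation. Maximizing over the weights $y_C$ and applying SPA with $B=1$ gives ratio $\frac1{17}m^{-(1-1/r)}$ for welfare maximization.

### 6.2 Conclusion

With a fixed number $r$ of sidebar slots, the best approximation exponent for plans is $1-1/r$ unless NP $\subseteq$ BPP. Under SSEH as well, the same holds for policies on consecutive slots. As $r$ grows, the best guarantee falls from a constant to that of a front page.

A logarithmic gap remains between Theorems 1 and 4. For policies, we leave open nonconsecutive slots, a constant independent of $r$, and hardness without SSEH. Our results concern the worst case, and we have not tested the algorithms on forum data.

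# APPENDIX

## A. PROOF OF THEOREM 1

### A.1 Tools

A *unique game* is a list of constraints $\pi(\ell(x))=\ell(y)$ on a labeling $\ell$, where each $\pi$ is a permutation of the label set $[R]$.

**Fact A** (consequence of the 2-to-2 Games Theorem [6, 12]). For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish bipartite unique games in which a third of the constraints can be satisfied from those in which at most an $\eta$ fraction can.

Taking disjoint copies of the label set, we may assume $R\ge r$.

Let $T$ be the symmetric Markov operator on $[q]^R$ that independently resamples each coordinate uniformly with probability $1-\rho$.

**Fact B** ([7, Theorem 3.1]). Fix $q$, $\rho\in(0,1)$ and $\epsilon>0$. There is a constant $d$, independent of $R$, with the following property. Each $f:[q]^R\to[0,1]$ has a list $L(f)$ of at most $d$ coordinates, those of large low-degree influence, and
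$$L(f)\cap L(g)=\emptyset\quad\Longrightarrow\quad \mathbb E[f\cdot Tg]\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}+\epsilon .$$

The cited theorem gives the Gaussian bound $\Gamma_\rho(\mathbb Ef,\mathbb Eg)$. We have substituted the standard consequence $\Gamma_\rho(a,b)\le(ab)^{1/(1+\rho)}$ of Gaussian hypercontractivity.

We need the constraint graph to be simple and nearly regular. An *arc* is an ordered pair of adjacent vertices, and $\pi_{yx}=\pi_{xy}^{-1}$.

**Lemma 3.** *For every $\eta>0$ there is an $R\ge r$ such that, given a unique game on a simple graph with $N$ vertices and a bound $D$ on its degrees, it is NP-hard to distinguish:*

- *Yes: some labeling satisfies at least $ND/6$ arcs.*
- *No: for any two labelings $\ell,\ell'$, at most $\eta ND$ arcs $(x,y)$ have $\pi_{xy}(\ell(x))=\ell'(y)$.*

*Proof.* Take a game from Fact A with soundness $\eta/2$, $M$ constraints and degrees $d_x$. Choose a prime $p\ge\max(M^2,2/\eta)$ of polynomial size. Replace $x$ by the vertices $(x,i,g)$, where $i\in[d_x]$ and $g=(g_0,g')\in\mathbb F_p\times\mathbb F_p^4$. Thus $N=2Mp^5$.

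Give each constraint between $x$ and $y$ a set of $\lfloor p/(d_xd_y)\rfloor$ residues, with disjoint sets for parallel constraints. Place a copy of the constraint between $(x,i,g)$ and $(y,i',h)$ whenever $g_0+h_0+\langle g',h'\rangle$ lies in its set. The resulting graph is simple and has degrees at most $D=p^5$. Each constraint has between $p^{10}/2$ and $p^{10}$ copies. Since $ND=2Mp^{10}$, the Yes case follows.

For a nontrivial additive character $\chi$, the matrix $\chi(g_0+h_0+\langle g',h'\rangle)$ has operator norm $p\cdot p^2$. So for $X,Y\subseteq\mathbb F_p^5$, each residue is attained by at most $|X||Y|/p+p^3\sqrt{|X||Y|}$ pairs of $X\times Y$.

Given a labeling, sum this bound over matching label classes. By Cauchy–Schwarz the error terms total at most $p^8$ for each $i$, $i'$ and residue. Hence at most $p^{10}(P+1/p)$ copies of a constraint are satisfied, where $P$ is the probability that the original constraint holds when each vertex independently takes the label of a random copy. The average of $P$ is at most $\eta/2$. Applying this to each of the two directions across the bipartition proves the No case. □

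### A.2 The forum

Put
$$q=\lfloor\kappa\rfloor\ge3,\qquad \rho=1/\lceil\ln q\rceil,\qquad \lambda=q\rho^{-(r-1)},\qquad \Omega=[q]^R .$$
Note that $\lambda\le q^r\le|\Omega|$. Take $d$ from Fact B with $\epsilon=q^{-3}$. Take a game from Lemma 3 with $\eta=1/(rd^2m)$, and identify its vertices with $\mathbb Z_N$.

An *address* is a vector $a\in\mathbb Z_N^{r-1}$. It represents the game vertex $\sigma(a)=\sum_ia_i$. There are $A=N^{r-1}$ addresses. The forum consists of the following users.

- **Layers.** There is a user $(t,a,z)$ for each $t\in[r]$, address $a$ and $z\in\Omega$. Suppose $t<r$, the addresses $a,a'$ agree outside coordinate $t$, and $(x,y)=(\sigma(a),\sigma(a'))$ is an arc. Then $(t,a,z)$ influences $(t+1,a',z')$ with probability $T(z,z'\circ\pi_{xy})$, where $(z'\circ\pi)_i=z'_{\pi(i)}$.
- **Sources.** For each address $a$, a source is influenced by $\tau$ with probability $1/(4mA^3)$. It influences every $(1,a,z)$ with probability 1.
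- **Hubs.** For each address $b$, a hub is influenced by each $(r,b,z)$ with probability $\lambda/|\Omega|$. It influences $W$ private followers with probability 1.

Write $\delta=1/\kappa$. Since $K=r+3$, a follower can post only if a source posts in slot 1, the thread reaches layer $t$ in slot $t+1$ for every $t$, and her hub posts in slot $r+2$.

Call a route from a source to a hub *open* if its edges are live and its user in layer $t$ visits in slot $t+1$, for every $t$. For a given plan, let $p_j(a,b)$ be the probability that thread $j$ has an open route from source $a$ to hub $b$. Put
$$\Psi=\sum_{j,a,b}p_j(a,b).$$

Each source posts in slot 1 with probability $\theta=\delta/(4mA^3)$, independently of the routes. Two or more do so with probability at most $A^2\theta^2$. Let $n_0$ count the users other than followers, and take $W=\lceil4mn_0/(\delta^2\theta)\rceil$. Separating the case of exactly one source shows that
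$$\frac{\text{expected participation}}{W\delta^2\theta(1-\theta)^{A-1}}\in[\Psi,\Psi+1].\tag{1}$$
The construction has polynomial size.

Every route from source $a$ to hub $b$ uses the same addresses,
$$a^t=(b_1,\dots,b_{t-1},a_t,\dots,a_{r-1}),\qquad t=1,\dots,r.$$
Call $(a,b)$ *linked* if the vertices $x_t=\sigma(a^t)$ form a walk in the game. Other pairs have $p_j(a,b)=0$. Each walk corresponds to exactly $N^{r-2}$ pairs, so there are at most $J=N^{r-1}D^{r-1}$ linked pairs.

### A.3 The Yes case

Let $\ell$ be a good labeling. Split $qB\ge m/2$ of the threads into $q$ groups of size $B$. In slot $t+1$, show user $(t,a,z)$ the group numbered $z_{\ell(\sigma(a))}$.

A graph with $N$ vertices and average degree $\bar d$ has at least $N\bar d^{\,r-1}$ walks on $r$ vertices [3]. So at least $6^{-(r-1)}J$ linked pairs follow walks of satisfied arcs. Fix such a pair and one of the $qB$ threads, and retain only the users who are shown that thread.

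There remain $|\Omega|/q$ users at each address $a^t$. Between consecutive addresses, all row and column sums of the influence probabilities equal $\rho'=\rho+(1-\rho)/q\in[\rho,1]$. The number $Z$ of open routes through these users therefore satisfies $\mathbb EZ=\lambda\rho'^{\,r-1}/q\ge1$.

Condition on one such route being open. It has $r$ edges after its source edge. Routes sharing none of these edges contribute at most $\mathbb EZ$ to the conditional expectation of $Z$. Routes sharing exactly a given nonempty subset contribute at most 1: sum backward from the first shared edge using column sums, and forward over the other positions using row sums. Hence $\mathbb EZ^2\le\mathbb EZ\,(\mathbb EZ+2^r)$, and
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{1+2^r}.$$
It follows that $\Psi=\Omega_r(mJ)$.

### A.4 The No case

Fix a plan, a thread $j$ and a linked pair. Let $f_t(z)$ be the probability that $(t,a^t,z)$ visits $j$ in slot $t+1$, and let $\mu_{j,t}=\mathbb Ef_t$. The sidebar size gives
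$$\sum_j\mu_{j,t}\le B+m\delta=2B.\tag{2}$$
Define functions from $\Omega$ to $[0,1]$ by
$$h_1=f_1,\qquad h_{t+1}(z)=f_{t+1}(z)\,(Th_t)(z\circ\pi_{x_tx_{t+1}}).$$
The expected number of open routes is $\lambda\mathbb Eh_r$, so $p_j(a,b)\le\min(1,\lambda\mathbb Eh_r)$.

Call the pair *exceptional for $j$ at step $t$* if $\pi_{x_tx_{t+1}}(L(h_t))$ meets $L(f_{t+1})$. To count such pairs, number the neighbors of each game vertex by elements of $[D]$. Fix the $r-2$ coordinates of $a^t$ other than coordinate $t$. Also fix the $t-1$ neighbor numbers that describe the walk backward from $x_t$.

Now $h_t$ depends only on $x_t$, and $f_{t+1}$ only on $x_{t+1}$. Use the empty list where the neighbor numbers do not describe a walk. Choosing labels at random from the lists shows, by Lemma 3, that at most $d^2\eta ND$ arcs $(x_t,x_{t+1})$ have matching lists. Each extends forward in at most $D^{r-t-1}$ ways. Summing over the fixed data and over $t$, at most $rd^2\eta J=J/m$ pairs are exceptional for $j$. Over all threads, these contribute at most $J$ to $\Psi$.

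For any other pair, Fact B applies at every step. Since $\rho\le1/\ln q$, we have $s^{1/(1+\rho)}\le e^3\max(s,q^{-3})$ for $s\in[0,1]$. Therefore
$$\mathbb Eh_{t+1}\le e^3\mu_{j,t+1}\,\mathbb Eh_t+(e^3+1)q^{-3}.$$
Iterating gives $\mathbb Eh_r\le C(\prod_t\mu_{j,t}+q^{-3})$, where $C$ depends only on $r$.

Use $\min(1,s)\le s^{1/r}$, the AM–GM inequality and (2). For each linked pair, the threads for which it is not exceptional contribute at most
$$(C\lambda)^{1/r}\sum_j\Big(\prod_t\mu_{j,t}\Big)^{1/r}+Cm\lambda q^{-3}\le2B(C\lambda)^{1/r}+O_r(B).$$
Thus $\Psi+1=O_r(B\lambda^{1/r}J)$. By (1), the ratio between the two cases is $O_r(\lambda^{1/r}/\kappa)=O_r((\ln\kappa/\kappa)^{1-1/r})$. □

## B. PROOF OF THEOREM 2

Let $H$ be the random walk operator of a weighted undirected graph with stationary measure $\mu$. Means and inner products of functions on its vertices are taken under $\mu$.

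**Fact C** ([17, Theorem 3.5]). Assume SSEH. For every sufficiently small $\eta>0$, every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish:

- Yes: the vertices split into $q$ sets $S$, each with $\mu(S)=1/q$ and $\langle1_S,H1_S\rangle\ge(1-2\eta)/q$.
- No: every set $S$ has $\langle1_S,H1_S\rangle\le\mu(S)^{1+\eta/4}+\gamma$.

Here we have again bounded the Gaussian quantity in the cited statement, using $\Gamma_{1-\eta/2}(s,s)\le s^{1+\eta/4}$.

**Lemma 4.** *For $\nu\in(0,1/2]$ there is an $s_0\in(0,1]$, depending only on $\nu$ and $\eta$, such that in the No case all $[0,1]$-valued $f,g$ and all $k\ge0$ satisfy*
$$\langle f,H^kg\rangle\le\max\{2^{-k},\ \mathbb Ef/s_0,\ (32\gamma)^\nu\}\,(\mathbb Eg)^{1-\nu}.$$

*Proof.* Fix $f$, and let $\psi_k$ be the supremum of $\langle f,H^kg\rangle/(\mathbb Eg)^{1-\nu}$ over nonzero $[0,1]$-valued $g$. Then $\psi_0\le1$. Put $\theta=4^{-1/\nu}$, and choose $s_0$ with $(6/\theta^2)^{1+\eta/4}s_0^{\eta/4}\le1/32$.

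Consider $g$ with mean $s$. We always have $\langle f,H^{k+1}g\rangle\le\min(\mathbb Ef,s)$. So its quotient is at most $\mathbb Ef/s_0$ if $s>s_0$, and at most $(32\gamma)^\nu$ if $s<32\gamma$.

In the remaining case, put $S=\{g>\theta/2\}$ and $S'=\{H1_S>\theta/2\}$. Markov's inequality gives $\mu(S\cup S')\le6s/\theta^2$. Write $Hg=\theta g_1+g_2$, where $g_1=\min(Hg/\theta,1)$. Then $\mathbb Eg_1\le s/\theta$. Since $Hg\le H1_S+\theta/2$, we also have $0\le g_2\le1_{S'}H1_S$, so
$$\mathbb Eg_2\le(6s/\theta^2)^{1+\eta/4}+\gamma\le s/16 .$$
Consequently
$$\langle f,H^{k+1}g\rangle\le\psi_k\,s^{1-\nu}\big(\theta^\nu+16^{-(1-\nu)}\big)\le\tfrac12\psi_k\,s^{1-\nu}.$$
The lemma follows by induction on $k$. □

**The forum.** Put $\nu=\min(\varepsilon/3,1/2)$, and choose $\eta$ small enough that $(1-2\eta)^{2r^2}\ge2^{-\nu}$. This fixes $s_0$ independently of $\kappa$. Put $q=\lfloor\kappa\rfloor$ and $k=\lceil r\log_2\kappa\rceil$, and choose $\gamma$ with $(32\gamma)^\nu\le\kappa^{-r}$.

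There is a user $(t,v)$ for each $t\in[r]$ and vertex $v$. The virtual user influences layer 1 with probability 1, and $(t,u)$ influences $(t+1,v)$ with probability $H^k(v,u)$. Each $(r,v)$ influences a single hub with probability $\min(1,q\mu(v))$. The hub influences $W$ followers with probability 1. Set $K=r+2$, $\delta_t=1/\kappa$ and $\delta^*=1$.

Let $A_{j,t}$ be the set of vertices whose user in layer $t$ posts in thread $j$ in slot $t$, the earliest possible slot. Say that $j$ *succeeds* if a live edge leads from $A_{j,r}$ to the hub. Expected participation among followers is $W/\kappa^2$ times the expected number of successes. A polynomially large $W$ makes the other users negligible.

**The Yes case.** Assign $B$ threads to each of the $q$ sets, and show them to that set in every layer. Consider a thread $j$ assigned to $S$.

If independent events have total probability $s\le1$, at least one occurs with probability at least $s/2$. So $v\in S$ enters $A_{j,t+1}$ with conditional probability at least $\frac12(H^k1_{A_{j,t}})(v)$. Likewise, $j$ succeeds with conditional probability at least $\frac12q\mu(A_{j,r})$. Hence $j$ succeeds with probability at least $2^{-r}q$ times the probability that the stationary walk starts in $S$ and stays there for $(r-1)k$ steps.

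Choose an even $l\in[(r-1)k,rk]$, and let $H_S$ be the restriction of $H$ to $S$. By the spectral theorem and Jensen's inequality, the staying probability is at least
$$\langle1_S,H_S^l1_S\rangle\ge(1-2\eta)^l/q\ge\kappa^{-\nu}/q .$$
The expected number of successes is therefore at least $2^{-r}\kappa^{-\nu}qB$.

**The No case.** Fix a policy. Let $g_{j,t}(v)$ be the probability that $(t,v)$ visits $j$ in slot $t$, given the chosen sidebars, and let $\mu_{j,t}$ be its mean under $\mu$. We always have $\mu_{j,t}\ge1/\kappa$ and $\sum_j\mu_{j,t}\le2B$. Put
$$b_{j,t}=\mu(A_{j,t})+\kappa^{-t},\qquad G=2\kappa^\nu/s_0,\qquad M_t=\sum_jb_{j,t}^{1/t}.$$

Let $\mathcal F_t$ contain the history through slot $t$ and the sidebars of slot $t+1$. The posts of $A_{j,t}$ are still unread at that point. A union bound and Lemma 4 give
$$\mathbb E[\mu(A_{j,t+1})\mid\mathcal F_t]\le\langle1_{A_{j,t}},H^kg_{j,t+1}\rangle\le\frac{\kappa^\nu}{s_0}\,b_{j,t}\,\mu_{j,t+1}.$$
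Since $\kappa^{-t-1}\le b_{j,t}\mu_{j,t+1}$, we get $\mathbb E[b_{j,t+1}\mid\mathcal F_t]\le Gb_{j,t}\mu_{j,t+1}$. By the inequalities of Jensen and Hölder,
$$\mathbb E[M_{t+1}\mid\mathcal F_t]\le\sum_j(Gb_{j,t}\mu_{j,t+1})^{1/(t+1)}\le(2BG)^{1/(t+1)}M_t^{t/(t+1)}.$$
We have $\mathbb EM_1\le4B\le2BG$, so $\mathbb EM_r\le2BG$ by induction.

Given $A_{j,r}$, thread $j$ succeeds with probability at most $\min(1,qb_{j,r})\le(qb_{j,r})^{1/r}$. The expected number of successes is thus at most $2BGq^{1/r}$. The ratio between the two cases is $O_{r,\varepsilon}(\kappa^{1/r-1+2\nu})$, which is below $\kappa^{1/r-1+\varepsilon}$ for large $\kappa$. □

## C. PROOF OF THEOREM 3

**Fact D** ([9]). For every $m\ge2$ and $s>0$ there is a $\gamma\in(0,1)$ for which the following cases are NP-hard to distinguish, given a hypergraph whose hyperedges may repeat:

- Yes: some $m$-coloring of the vertices puts all $m$ colors in every hyperedge.
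- No: every set containing an $s$ fraction of the vertices contains at least a $\gamma$ fraction of the hyperedges.

Apply this with $s=1/(B+1)$, and let $E$ be the list of hyperedges. Assume $\varepsilon<1/2$. Let $L$ be a large constant, put $\theta=\varepsilon/L$, and choose a rational $p$ with $\theta/2\le(1-p)^{|E|}\le\theta$.

The forum has $L$ blocks. Block $i$ has a user for each vertex, a user for each hyperedge, and a gate $g_i$. Put $g_0=\tau$. Gate $g_{i-1}$ influences the vertex users of block $i$ with probability 1, and they influence their hyperedges with probability 1. Each hyperedge user influences $g_i$ with probability $p$. Gate $g_L$ influences $W$ followers with probability 1.

Set $K=3L+1$, $r=3L$ and $\delta^*=1$. Put $\delta_{3i-2}=0$ for $i\in[L]$, and $\delta_t=1$ otherwise. A thread *survives* block $i$ if $g_i$ posts in slot $3i$. Delay cannot be recovered, so the followers post exactly in the threads that survive every block. For polynomially large $W$ it suffices to count these threads.

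In the Yes case, show thread $j$ to the vertices of color $j$. In every block that it enters on time, all hyperedge users post on time. It survives all blocks with probability at least $1-L\theta=1-\varepsilon$.

In the No case, suppose more than $B$ threads enter block $i$ on time. One of them is shown to at most a $B/(B+1)$ fraction of the vertex users in slot $3i-2$. It misses a $\gamma$ fraction of the hyperedges, and so fails with probability at least $(1-p)^{(1-\gamma)|E|}\ge\theta^{1-\gamma}/2$.

Let $P$ be the probability that more than $B$ threads survive to the end. Every block is entered on time by more than $B$ threads with probability at least $P$. There are at most $m$ failures in total, so $PL\theta^{1-\gamma}/2\le m$. Thus $P\le2m\theta^\gamma/\varepsilon\le\varepsilon$ for large $L$.

The expected numbers of survivors are therefore at least $(1-\varepsilon)m$ in one case and at most $B+\varepsilon m$ in the other. Rescaling $\varepsilon$ completes the proof. □

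## D. PROOFS OF LEMMA 2 AND THEOREM 4

*Proof of Lemma 2.* First consider steps 2–4. Put $\hat x=x+1/\kappa$, so that $\sum_k\hat x_{k,c}\le2B$. Condition on $j$ joining a given group. Let $L_c$ be the sum of $\hat x_{k,c}$ over the other threads $k$ of that group. Then $\mathbb EL_c\le2\varphi$.

Call $C$ *good* if $\sum_{c\in C}L_c\le4r\varphi$. By Markov's inequality each $C$ is good with probability at least $1/2$. So the total weight $z$ of the good sets has $\mathbb Ez\ge y/2$.

Now fix all groups. The indicators $X_c$ that cell $c$ shows $j$ are independent, with means $p_c=\hat x_{j,c}/(\hat x_{j,c}+L_c)$. Define
$$Z=\sum_{C\text{ good}}y_C\prod_{c\in C}\frac{X_c}{p_c}.$$
Then $\mathbb EZ=z$. With all sums restricted to good sets,
$$\mathbb EZ^2=\sum_{C,C'}y_Cy_{C'}\prod_{c\in C\cap C'}\Big(1+\frac{L_c}{\hat x_{j,c}}\Big)=\sum_Cy_C\sum_{I\subseteq C}\Big(\sum_{C'\supseteq I}y_{C'}\Big)\prod_{c\in I}\frac{L_c}{\hat x_{j,c}} .$$

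For a fixed $C$, the term $I=\emptyset$ equals $z$. For nonempty $I$, the sum in parentheses is at most $\hat x_{j,c}$ for any $c\in I$, which cancels one denominator. Each remaining denominator is at least $1/\kappa$. The nonempty terms therefore total at most
$$\frac1\kappa\Big(\prod_{c\in C}(1+\kappa L_c)-1\Big)\le\frac1\kappa\big((1+4\kappa\varphi)^r-1\big)=1 .$$
The inequality is AM–GM, with factors equal to 1 added if $|C|<r$.

Hence $\mathbb EZ^2\le z(z+1)$, and $\Pr[Z>0]\ge z/(z+1)\ge z/2$. Removing the conditioning, steps 2–4 succeed with probability at least $\varphi y/4$. A front page succeeds with probability at least $y/\kappa$. In total, SPA succeeds with probability at least
$$\frac1{17}\cdot\frac y\kappa+\frac{16}{17}\cdot\frac{\varphi y}{4}=\frac{(1+\kappa)^{1/r}}{17\kappa}\,y\ge\alpha y .\qquad\square$$

*Proof of Theorem 4.* Draw $N$ independent scenarios, and let $\hat F(x)$ be the average of $F(x,\omega)$ over them. There are at most $2^{mnr}$ integral plans, and $0\le F\le mn$. By Hoeffding's inequality and a union bound, some $N$ polynomial in $m,n,r,1/\varepsilon$ ensures
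$$\mathbb E\max_{x\text{ integral}}\big|\hat F(x)-\mathbb E_\omega F(x,\omega)\big|\le\varepsilon .\tag{3}$$

Find a fractional plan $x^*$ maximizing $\hat F$. This is a linear program of polynomial size in $x$ and the flows. An optimal integral plan is feasible for it, so $\mathbb E\hat F(x^*)\ge\mathrm{OPT}_{\rm plan}$.

Apply SPA to $x^*$, obtaining $X$. Decompose each flow into paths, and let the sets $C$ be their sets of conditional nodes. Lemmas 1 and 2 give $\mathbb E\hat F(X)\ge\alpha\,\mathbb E\hat F(x^*)$. Inequality (3) completes the proof. □

## E. PROOF OF THEOREM 5

A policy may wait until the first sidebar slot and treat the state at that time as initial. We therefore assume $\Sigma=\{1,\dots,r\}$.

### E.1 The simulated forum

Let $\xi=(\xi_1,\dots,\xi_{r+1})$ have independent parts. Each part contains, for every thread and edge, a separate coin that is live with the edge's probability. For $t\le r$, part $\xi_t$ also contains the visit numbers of slot $t$. Part $\xi_{r+1}$ contains those of all later slots.

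Define $F(x,\xi)$ as in Section 4.2, except that arcs entering slot $t$ use the coins of $\xi_{\min(t,r+1)}$. Write $x_t$ for the part of $x$ that concerns slot $t$. Let $V^*$ be the maximum of $\mathbb EF(x,\xi)$ over rules that choose each feasible fractional $x_t$ as a function of $\xi_{<t}$.

**The relaxation is valid.** Run any policy, and whenever $v$ reads the post of $u$ in slot $t$, use the coin of $(u,v)$ in $\xi_{\min(t,r+1)}$. Each post is read at most once by each user, so this reproduces the real process. The sidebars of slot $t$ depend only on $\xi_{<t}$ and the policy's own randomness, and every participant is reachable in the simulated graph. Hence $V^*\ge\mathrm{OPT}_{\rm pol}$.

**The relaxation can be solved.** Define
$$Q_r(x_{\le r},\xi_{<r})=\mathbb E_{\xi_r,\xi_{r+1}}F,\qquad Q_t(x_{\le t},\xi_{<t})=\mathbb E_{\xi_t}\max_{x_{t+1}}Q_{t+1}.$$
Then $V^*=\max_{x_1}Q_1$. Obtain $\hat Q_t$ by recursively replacing each expectation with an average over $N$ fresh samples. All these functions take values in $[0,mn]$ and are $n$-Lipschitz in $x$.

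Put $\eta=\varepsilon/(2r^2)$. Apply Hoeffding's inequality on a grid of $(2mnr/\eta)^{O(mnr)}$ points. For polynomial $N$, this shows that one such replacement has expected error at most $\eta$ in the supremum norm over $x$. By backward induction, for every $\xi_{<t}$,
$$\mathbb E\sup_{x_{\le t}}|\hat Q_t-Q_t|\le(r-t+1)\eta .$$

In slot $t$ we draw fresh samples and choose $x_t$ to maximize $\hat Q_t$. This is a linear program on a sample tree with at most $N^r$ leaves. Each choice loses at most $2r\eta$ in expectation, so the resulting rule satisfies
$$\mathbb EF(x,\xi)\ge V^*-\varepsilon .\tag{4}$$

### E.2 The policy

In advance, draw all the randomness of SPA and of the sample trees. Also give each edge of each thread an independent uniform *index* in $[r+1]$. In slot $t$, compute $x_t$ from $\xi_{<t}$ and fill the cells by SPA. This is possible because SPA fills a cell $c$ using only the values $x_{\cdot,c}$.

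It remains to construct $\xi$ from the real forum. Suppose for now that the policy can see real visit numbers and the real coins it needs. For each thread $j$, it maintains *certified* sets $P_j=A_0\subseteq A_1\subseteq\dots\subseteq A_r$ as follows.

- An edge $(u,v)$ is *used* in slot $t\le r$ if its index is $t$, $u\in A_{t-1}$, and the visit number and sidebar of $v$ call for a visit in slot $t$.
- The coin of an edge in $\xi_t$ is its real coin if the edge is used in slot $t$, and a private fresh coin otherwise.
- $A_t$ consists of $A_{t-1}$ and the heads of the live edges used in slot $t$.

For the analysis, the coin in $\xi_{r+1}$ is the real one if the edge was never used, and a fresh one otherwise. All visit numbers in $\xi$ are real. By induction, every user in $A_t$ has really posted by slot $t$.

Each real coin enters $\xi$ once, and the decision to take it does not depend on its value. Exposing $\xi_1,\dots,\xi_{r+1}$ in order therefore shows that **$\xi$ has the distribution of Section E.1 and is independent of everything drawn in advance.**

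The policy actually sees only visits and posts, so it samples the missing information. It draws each visit number conditionally on whether the visit occurred. After a visit by $v$, it draws the coins of the newly read posts conditionally on whether $v$ posted. Once $v$ has posted, her remaining incoming coins and later visit numbers do not affect the thread, and it draws them unconditionally. This gives the same joint distribution. Every edge used in slot $t$ has been drawn by the end of that slot, because its tail has really posted and its head has either visited or already posted.

### E.3 The guarantee

Fix $\xi$ and the sample trees, which fixes $x$. The indices and the randomness of SPA remain independent. Fix a thread $j$ and a user $u$, and decompose the flow of value $F_{j,u}(x,\xi)$ into paths. Whether an arc exists depends only on its two users and the slot of its head. We may therefore shortcut the paths so that none repeats a user. For an arc from the root, choose one live edge that witnesses it.

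Call a path *aligned* if each of its edges entering a slot $t\le r$ has index $t$. Each path is aligned with probability at least $(r+1)^{-r}$. Apply Lemma 2 to the aligned paths. With probability at least
$$\alpha(r+1)^{-r}F_{j,u}(x,\xi),$$
some aligned path has all its conditional nodes displayed. Its users in slots up to $r$ are then certified. So either $u\in A_r$, or $u$ is reachable from $A_r$ in the later slots through the coins and visits of $\xi_{r+1}$.

In the first case, $u$ has posted. For the second case, condition also on the randomness of SPA and on $A_1,\dots,A_r$. Choose a route to $u$, determined by this information, whose only user in $A_r$ is its first. Every edge after its first edge $e$ has an uncertified tail. Those edges were never used, so they are really live.

The head of $e$ is never certified, so changing the index of $e$ to $r+1$ changes none of the sets $A_t$. This change is at most $(r+1)$-to-one on the index vectors consistent with the conditioning. Hence $e$ has index $r+1$ with conditional probability at least $1/(r+1)$. In that event $e$ is also really live, and $u$ posts.

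Thus $u$ posts in thread $j$ with probability at least $\alpha(r+1)^{-(r+1)}F_{j,u}(x,\xi)$. Summing over $j$ and $u$, and using (4) and $V^*\ge\mathrm{OPT}_{\rm pol}$, proves the theorem. □
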